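# An Eckart–Young–Mirsky Theorem in Convex Programming

Claude

*Autonomous unpublished manuscript*

A sequence of condition numbers $\operatorname{cond}_1\ge\operatorname{cond}_2\ge\dots$ is attached to each solution of a finite-dimensional convex program. The first is the usual one, and the later ones can be finite when the solution is not unique. For minimizers under tilt perturbations, with no smoothness assumption, we prove that $1/\operatorname{cond}_k$ is exactly the local distance to the problems having a $k$-dimensional rectifiable set of stationary points. The perturbing functions have Lipschitz gradient and need not preserve convexity. For primal-dual solutions, under Lipschitz perturbations of the optimality system, the same holds within a factor $2k-1$, and the order of this factor is optimal. Finally, if $\operatorname{cond}_k\le1/\mu$ for the minimizers of every tilted problem, an $\varepsilon$-minimizer can be found with a number of proximal steps of size $1/\mu$ that is polynomial in $k$ and $\log(1/\varepsilon)$, independently of the dimension.

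*Keywords:* Convex programming, condition number theorem, nonunique solutions, singular values, monotone mappings, oracle complexity

*2020 Mathematics Subject Classification:* 90C31, 90C25, 49J53, 90C60

## 1. Introduction

Let $Q$ be the problem of minimizing a convex function $f(x)$, $x\in R^n$, under the convex constraints
$$g_1(x)\le0,\dots,g_q(x)\le0.$$
Its canonical perturbation $Q(a,b)$ has objective $f(x)-\langle a,x\rangle$ and constraints $g_j(x)\le b_j$. The condition number of $Q$ is the Lipschitz modulus of the solution as a function of $(a,b)$. A condition number theorem bounds the distance to ill-conditioning, from above and from below, by the reciprocal of this number. This paper proves such theorems for problems whose solutions need not be unique.

Zolezzi studied quadratic problems in [24] and convex programs with a unique solution in [25]. In [26] he allowed many solutions and obtained an upper bound for the distance. There the parameters must be restricted to a set $\Omega$, since a finite condition number under all canonical perturbations forces uniqueness. The radius theorems of [7] and [5] meet the same obstacle: for a monotone inclusion with many solutions, the radius of metric regularity is zero. Metric subregularity allows many solutions, but its radius is not the reciprocal of its modulus, see [6] and [10]. Lipschitz continuity of nonunique solutions has been proved for problems with polyhedral structure, see [14] and [23].

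For matrices the way around this obstacle is classical. By the theorem of Eckart and Young [8], extended by Mirsky [15] to all unitarily invariant norms, the spectral distance to the matrices with a $k$-dimensional kernel is the $k$-th smallest singular value. The condition number and radius theorems just quoted generalize the case $k=1$. To our knowledge, no extension to convex programs was available for $k\ge2$.

We define a $k$-th condition number for every convex program. If the solution is a $C^1$ function of the parameters, it is the least condition number in the sense of [26] among the subspaces $\Omega$ of codimension $k-1$. In general it is finite exactly when the approximate solutions have the covering numbers of a set of dimension at most $k-1$ (Theorem 4.1). The main results are the following.

* For minimizers, the Eckart–Young–Mirsky theorem holds with equality, for every proper lower semicontinuous convex objective (Theorem 4.2).
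* For primal-dual solutions, it holds in the spectral norm within a factor $2k-1$ (Theorem 4.4). A loss of order $k$ occurs even with linear constraints (Proposition 4.5).
* A global bound on the $k$-th condition number of the minimizers gives an oracle complexity polylogarithmic in the accuracy and independent of $n$ (Theorem 4.6). Neither uniqueness nor an error bound is needed.

As in [7], distances are measured through Lipschitz perturbations of the optimality system. The lower bounds therefore apply in particular to perturbed convex programs. We do not claim that the nearest degenerate problem is convex.

Definitions are given in Section 2 and examples in Section 3. The results are stated in Section 4 and proved in Section 5.

## 2. Notations, problem statement and assumptions

Norms of vectors are Euclidean, and $B(z,r)$ is a closed ball. We consider a maximal monotone mapping $F:R^m\rightrightarrows R^m$, its solution mapping $S=F^{-1}$, a fixed solution $\bar z\in S(0)$, and an integer $1\le k\le m$. Problem $Q$ gives rise to two such mappings.

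**(P)** $m=n$ and $F=\partial\varphi$, where $\varphi:R^n\to R\cup\{+\infty\}$ is any proper lower semicontinuous convex function.

If $\varphi$ equals $f$ on the feasible set and $+\infty$ elsewhere, $S(a)$ is the set of minimizers of $Q(a,0)$.

**(PD)** $m=n+q$, the functions $f,g_1,\dots,g_q$ are convex and $C^1$, and
$$F(x,u)=\Big(\nabla f(x)+\sum_{j=1}^q u_j\nabla g_j(x),\ -g(x)+N_+(u)\Big),\tag{1}$$
where $N_+$ is the normal cone mapping of $R^q_+$.

Then $S(a,-b)$ is the set of Kuhn–Tucker pairs of $Q(a,b)$.

We use Minty's parametrization, see [20, Chapter 12]. For each $\tau>0$, the map $(z,p)\mapsto w=z+p/\tau$ is a bi-Lipschitz bijection of $\operatorname{gph}F$ onto $R^m$. Both $w\mapsto z$ and $w\mapsto p/\tau$ are monotone and 1-Lipschitz, and $N_\tau(w)=z-p/\tau$ is 1-Lipschitz.

"Almost everywhere on $\operatorname{gph}F$" refers to Lebesgue measure in $w$, and does not depend on $\tau$. By Rademacher's theorem, the graph has almost everywhere an $m$-dimensional tangent space $T(z,p)$, see [19]. For $(\zeta,\pi)\in T(z,p)$ and $\omega=\zeta+\pi/\tau$,
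$$\langle\nabla N_\tau(w)\omega,\omega\rangle=|\zeta|^2-|\pi|^2/\tau^2.\tag{2}$$

The *singular values* $s_1\le\dots\le s_m$ at $(z,p)$ are
$$s_k(z,p)=\inf\{s\ge0:\ |\pi|\le s|\zeta|\text{ on some $k$-dimensional subspace of }T(z,p)\},\tag{3}$$
with $\inf\emptyset=+\infty$. Where $S$ is differentiable, $1/s_k$ is the $k$-th largest singular value of its derivative. The *$k$-th condition number* at $\bar z$ is
$$\operatorname{cond}_k=\operatorname*{ess\,lim\,sup}_{(z,p)\to(\bar z,0)}\ \frac1{s_k(z,p)}\in[0,+\infty].\tag{4}$$
It is known that $\operatorname{cond}_1$ is the Lipschitz modulus of $S$ at $0$, see [11]. Up to the choice of norms, it is the condition number of [26] with $\Omega$ a neighborhood of $0$.

In case (P) we also use the Moreau envelope
$$e_\tau(w)=\min_x\{\varphi(x)+\tfrac\tau2|x-w|^2\}.$$
It is convex, and $\nabla e_\tau(z+p/\tau)=p$ for $p\in\partial\varphi(z)$. Its Hessian $H$ exists and is symmetric almost everywhere. There $T(z,p)$ consists of the pairs $(\omega-H\omega/\tau,H\omega)$. So the eigenvalues of $H$ in increasing order are
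$$\lambda_i(\nabla^2e_\tau)=\frac{\tau s_i}{\tau+s_i},\qquad i=1,\dots,n,\tag{5}$$
to be read as $\tau$ if $s_i=+\infty$.

A closed set will be called *$k$-dimensional* if it meets some $k$-dimensional $C^1$ submanifold in a set of positive $k$-dimensional measure. For a convex set this means that its dimension is at least $k$.

Given a Lipschitz map $h:R^m\to R^m$ and $\varepsilon>0$, the local solution set of the perturbed problem is
$$Z(h,\varepsilon)=\{z\in B(\bar z,\varepsilon):\ 0\in F(z)+h(z),\ |h(z)|\le\varepsilon\}.\tag{6}$$
For a unitarily invariant matrix norm $\Phi$, put $\|h\|_\Phi=\operatorname{ess\,sup}\Phi(\nabla h)$ and
$$\operatorname{dist}_k^\Phi=\lim_{\varepsilon\downarrow0}\ \inf\{\|h\|_\Phi:\ Z(h,\varepsilon)\text{ is $k$-dimensional}\}.\tag{7}$$
For the spectral norm, $\|h\|_\Phi$ is the Lipschitz constant $\operatorname{Lip}h$, and we write $\operatorname{dist}_k$.

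In case (PD), a change of the data $f,g$ adds to (1) a single-valued map $h$. Up to the sign of its last $q$ components, $h(x,y^+)$ is the difference of the two Kojima functions at $(x,y)$. The pseudo-distance of [25] and [26] is also a Lipschitz constant of this difference.

## 3. Examples

**Example 3.1.** Let $\varphi(x)=\frac12\langle Hx,x\rangle$ with $H$ positive semidefinite. Then $s_k=\lambda_k(H)$. If the solution set has dimension $d<n$, the first $d$ condition numbers are infinite, and $\operatorname{cond}_{d+1}$ is the norm of the pseudoinverse of $H$.

**Example 3.2.** Consider (PD) with $C^2$ data and $\bar z=(\bar x,\bar u)$. Parametrize the graph of $N_+$ by $y\mapsto(y^+,y-y^+)$, and differentiate at the points where no component of $y$ vanishes. This shows that $1/\operatorname{cond}_k$ is the least value of the $k$-th smallest singular value of
$$\begin{pmatrix}\nabla^2f(\bar x)+\sum_j\bar u_j\nabla^2g_j(\bar x)&\nabla g_J(\bar x)^T\\-\nabla g_J(\bar x)&0\end{pmatrix}$$
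over the index sets $\{j:\bar u_j>0\}\subset J\subset\{j:g_j(\bar x)=0\}$. Matrices of order less than $k$ contribute $+\infty$.

In [26, Example 3.1] one minimizes $x_2$ subject to $x_1^2+x_2^2\le1$ and $-x_2\le0$. The solutions form a segment, and at each of them $\operatorname{cond}_1=+\infty$ and $\operatorname{cond}_2=1$.

**Example 3.3.** Let $n\ge2$, and let $\varphi(x)=|x|-x_1$ on the unit ball, with $\varphi=+\infty$ elsewhere. The minimizers form a segment, and $s_2\ge1$ almost everywhere. The flat direction is radial, so it changes with the point and no fixed direction is one of strong convexity.

The bound $s_2\ge1$ persists when any convex $C^2$ function is added. Adding a function of $x_1$ with an infinitely flat strict minimum at $1/2$ gives a problem with $\operatorname{cond}_2\le1$ and no Hölder error bound.

**Remark 3.4.** One cannot require in (7) that $Z(h,\varepsilon)$ contain a whole manifold. Let $n=1$, and let $\varphi''$ take only the values 1 and 2, each on a set of positive measure in every interval. Then $\operatorname{cond}_1=1$, while an interval of solutions requires $\operatorname{Lip}h\ge2$.

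**Remark 3.5.** Convexity is essential below. Start from the zero function on $\{|x|<1,\ x_n\ne0\}$ and apply Lemma 5.6 successively in the $n$ coordinate directions, with $\alpha=\beta=1$ and $\gamma=1/(2n)$. The result is a $C^{1,1}$ function that is stationary on the hyperplane $x_n=0$. Yet all singular values of its Hessian are at least $1/2$ almost everywhere in the unit ball.

## 4. Main results

We begin by characterizing finiteness of the $k$-th condition number without derivatives.

**Theorem 4.1.** *Let $F$ be maximal monotone. The following properties are equivalent.*

*(i) $\operatorname{cond}_k<+\infty$.*

*(ii) There are $C,\tau,\varepsilon>0$ such that, whenever $|z_0-\bar z|\le\varepsilon$, $|p_0|\le\varepsilon$ and $0<\delta\le r\le\varepsilon$, the set $S(B(p_0,\tau\delta))\cap B(z_0,r)$ can be covered by at most $C(r/\delta)^{k-1}$ balls of radius $\delta$.*

*(iii) There is $\varepsilon>0$ such that $Z(h,\varepsilon)$ has Hausdorff dimension less than $k$ whenever $\operatorname{Lip}h\le\varepsilon$.*

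*Moreover, in (ii) one can take any $0<\tau<1/\operatorname{cond}_k$, with $C$ depending only on $m$.*

The next result is the condition number theorem for minimizers. Write $\Phi(s_1,\dots,s_k)$ for the norm of $\operatorname{diag}(s_1,\dots,s_k,0,\dots,0)$, with value $+\infty$ if $s_k=+\infty$.

**Theorem 4.2.** *Assume (P). For every unitarily invariant norm $\Phi$,*
$$\operatorname{dist}^\Phi_k=\operatorname*{ess\,lim\,inf}_{(z,p)\to(\bar z,0)}\Phi\big(s_1(z,p),\dots,s_k(z,p)\big).\tag{8}$$
*In particular*
$$\operatorname{dist}_k=\frac1{\operatorname{cond}_k}.\tag{9}$$
*Both formulas remain true if $h$ in (7) is required to be a gradient, so that only the objective function is perturbed.*

If the solution set has dimension $d$, then $\operatorname{cond}_{d+1}$ plays the role that the norm of the pseudoinverse has in Example 3.1. By (9), its reciprocal is the distance to the problems with a larger solution set. It also gives a stable bound on the sensitivity of the solutions.

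**Corollary 4.3.** *Assume (P).*

*(a) Let $\psi$ have Lipschitz gradient, with $\nabla\psi(\bar z)=0$ and $\varphi+\psi$ convex. Then, at $\bar z$,*
$$\frac1{\operatorname{cond}_k(\varphi+\psi)}\ge\frac1{\operatorname{cond}_k(\varphi)}-\operatorname{Lip}\nabla\psi.$$

*(b) Let $S(0)$ have dimension $d<n$, let $\bar z$ belong to its relative interior, and let $\operatorname{cond}_{d+1}<c<+\infty$. Then $\operatorname{dist}(x,S(0))\le8c|a|$ for every $a$ and every $x\in S(a)$ sufficiently close to $\bar z$.*

We turn to primal-dual solutions.

**Theorem 4.4.** *Let $F$ be maximal monotone, for instance as in (PD). Then*
$$\frac1{(2k-1)\operatorname{cond}_k}\le\operatorname{dist}_k\le\frac1{\operatorname{cond}_k}.\tag{10}$$
*More generally, for $k\le j\le m$,*
$$\operatorname{dist}_j\ge\frac{j-k+1}{j+k-1}\cdot\frac1{\operatorname{cond}_k}.\tag{11}$$

So the loss is at most 3 if one passes from dimension $k$ to dimension $2k$. For even $k$, the factor in (10) cannot be divided by 4.

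**Proposition 4.5.** *For every even $k$ there is a convex program with linear constraints, a strictly feasible point and an objective with Lipschitz gradient, for which, in case (PD), $0<\operatorname{cond}_k<+\infty$ and*
$$\operatorname{dist}_k<\frac2{k\operatorname{cond}_k}.$$

The last result links the distance with complexity. In case (P), consider the global assumption
$$s_k\ge\mu>0\quad\text{almost everywhere on }\operatorname{gph}\partial\varphi.\tag{12}$$
It says that $\operatorname{cond}_k\le1/\mu$ at every minimizer of every tilted function $\varphi-\langle a,\cdot\rangle$. By Theorem 4.2, it also says that no perturbation with $\operatorname{Lip}h<\mu$ creates a $k$-dimensional solution set. If $\nabla\varphi$ is Lipschitz, (12) means that $\nabla^2\varphi$ has almost everywhere at most $k-1$ eigenvalues below $\mu$.

A *proximal step* at $w$ returns the value $e_\mu(w)$ and the minimizer in its definition.

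**Theorem 4.6.** *Assume (P) and (12). Let $\varphi$ have a minimizer within distance $D$ of a given point $x^0$, and let $0<\varepsilon\le\mu D^2$. A deterministic algorithm, given $x^0,k,\mu,D,\varepsilon$, finds $x$ with $\varphi(x)\le\min\varphi+\varepsilon$ in*
$$O\Big(k^3\log(2k)\,\log^3\frac{2\mu D^2}\varepsilon\Big)$$
*proximal steps. If $\nabla\varphi$ is Lipschitz with a known constant $L$, the proximal steps can be replaced by*
$$O\Big(k^3\log(2k)\,\sqrt{L/\mu}\ \log^4\frac{2kLD^2}\varepsilon\Big)$$
*evaluations of $\varphi$ and $\nabla\varphi$. The implied constants are absolute.*

Without (12), the number of gradient evaluations needed in high dimension is of order $\sqrt{LD^2/\varepsilon}$, see [17]. Polylogarithmic bounds were known when the variables split into a small given block and a block of strong convexity, see [12]. In Theorem 4.6 the flat directions are unknown and may turn from point to point. We do not claim that the powers of $k$ and of the logarithms are optimal.

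## 5. Auxiliary results and proofs

We write $z=R(w)$ and $p=G(w)=w-R(w)$ for Minty's parametrization with $\tau=1$.

The first lemma carries second-order information from a single point to a set of positive measure. Its use on lower-dimensional sets is in the spirit of the restriction theorem of [13].

**Lemma 5.1.** *Let $e$ be convex with Lipschitz gradient, let $H$ be symmetric, and suppose that*
$$e(w_0+\omega)\le e(w_0)+\langle\nabla e(w_0),\omega\rangle+\tfrac12\langle H\omega,\omega\rangle+o(|\omega|^2).$$
*Then, for every $\eta>0$, $\nabla^2e\preceq H+\eta I$ on a subset of $B(w_0,\eta)$ of positive measure.*

**Proof of Lemma 5.1.** Subtract from $e$ the above quadratic function, with $H+\eta I$ in place of $H$. The difference is semiconvex and has a strict local maximum at $w_0$. By Jensen's lemma [3, Lemma A.3], the points of $B(w_0,\eta)$ at which some linear perturbation of such a function has a local maximum form a set of positive measure. At almost all of them the Hessian exists and is negative semidefinite. ∎

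**Lemma 5.2.** *Let $N$ be Lipschitz near $w_0$, with $\nabla N$ almost everywhere in a closed convex set $\mathcal C$ of matrices. Let $A$ be a linear map on a subspace $E$ such that $N(w_0+t\xi)=N(w_0)+tA\xi+o(t)$ as $t\downarrow0$, for all $\xi\in E$. Then $A$ is the restriction to $E$ of a matrix in $\mathcal C$.*

**Proof of Lemma 5.2.** We may assume $\mathcal C$ compact. The expansion is uniform for bounded $\xi$, because $N$ is Lipschitz. Mollify $N$ at radius $t^2$. Average the derivative of the mollified map over $w_0+t\Sigma$, where $\Sigma$ is a unit cube of $E$. This gives $A_t\in\mathcal C$. Integration along the edge directions shows that $A_t|_E\to A$. Any limit point of $A_t$ has the required property. ∎

**Lemma 5.3.** *Let $Z(h,\varepsilon)$ be $k$-dimensional. Then there are $z_0\in Z(h,\varepsilon)$, a $k$-dimensional subspace $E$ and a linear map $A:E\to R^m$ with the following properties, where $p_0=-h(z_0)$. For each $\xi\in E$,*
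$$-h(z_0+t\xi)=p_0+tA\xi+o(t)\quad\text{as }t\downarrow0,$$
*and there are points of $\operatorname{gph}F$ of the form*
$$(z_t(\xi),p_t(\xi))=(z_0,p_0)+t(\xi,A\xi)+o(t).\tag{13}$$
*In particular $0\le\langle A\xi,\xi\rangle$ and $|A\xi|\le(\operatorname{Lip}h)|\xi|$.*

**Proof of Lemma 5.3.** Let $\Sigma$ be a $k$-dimensional $C^1$ manifold that meets $Z(h,\varepsilon)$ in a set of positive measure. Choose a density point $z_0$ of this set at which $h|_\Sigma$ is differentiable. Let $E$ be the tangent space at $z_0$, and let $-A$ be the derivative. By density, $z_0+t\xi$ is within $o(t)$ of a point $z_t(\xi)\in Z(h,\varepsilon)\cap\Sigma$. Put $p_t(\xi)=-h(z_t(\xi))$. The two inequalities follow from monotonicity of $F$ and from the Lipschitz property of $h$. ∎

**Lemma 5.4.** *Every measurable set $W\subset R^m$ of positive measure contains a point $w_*$ with the following property, where $H=\nabla G(w_*)$. Given $\eta>0$ and a $k$-dimensional subspace $E$, there is a compact set $\Gamma\subset W$, of positive $k$-dimensional measure in a translate of $E$, such that*
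$$|G(w')-G(w)-H(w'-w)|\le\eta|w'-w|\quad\text{if }w\in\Gamma,\ |w'-w|\le\operatorname{diam}\Gamma.\tag{14}$$
*If $I-H$ is injective on $E$ and $\eta$ is small, $R$ is bi-Lipschitz on $\Gamma$ and $R(\Gamma)$ is $k$-dimensional. Furthermore, $\operatorname{dist}_k\le1/\operatorname{cond}_k$.*

**Proof of Lemma 5.4.** Choose $w_*$ so that $H$ is in the essential range of $\nabla G$ on $W$. Then $\|\nabla G-H\|<\eta/2$ on a subset of $W$ of positive measure. At each point $w$ of this subset, the inequality in (14) holds for $|w'-w|\le1/i$, for some integer $i$. One value of $i$ works on a set of positive measure. Take a piece of this set with positive measure and diameter at most $1/i$, and slice it by Fubini's theorem. This gives $\Gamma$.

The bi-Lipschitz property follows from (14). Thus $R(\Gamma)$ is rectifiable and has positive $k$-dimensional measure. It is covered, up to a null set, by countably many $C^1$ manifolds [9, 3.2.29], so it is $k$-dimensional.

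Finally let $s>1/\operatorname{cond}_k$ and $\varepsilon>0$. Take for $W$ the set of $w\in B(\bar z,\varepsilon)$ at which $s_k<s$. By (3), there are $s'<s$ and a $k$-dimensional subspace $E$ on which $|H\omega|\le s'|(I-H)\omega|$. In particular $I-H$ is injective on $E$. For small $\eta$, (14) shows that $R(w)\mapsto-G(w)$, $w\in\Gamma$, is $s$-Lipschitz. By Kirszbraun's theorem it has an extension $h$ with $\operatorname{Lip}h\le s$. Since $R(\bar z)=\bar z$ and $G(\bar z)=0$, we have $R(\Gamma)\subset Z(h,\varepsilon)$. ∎

**Proof of Theorem 4.1.** Assume (i), and let $0<\tau<1/\operatorname{cond}_k$. Replacing $F$ by $F/\tau$, we may take $\tau=1$. Put $l=m-k+1$.

Almost everywhere near $\bar z$ we have $s_k>1$, so the form (2) has at least $l$ negative eigenvalues. Now $G=(I-N_1)/2$. Hence the symmetric part of $\nabla G$, which is positive semidefinite, has $l$ eigenvalues larger than $1/2$. The sum of its principal minors of order $l$ is therefore at least $2^{-l}$.

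A matrix with positive semidefinite symmetric part $P$ has determinant at least $\det P$. This follows from $\det(I+V)\ge1$ for skew-symmetric $V$, and a limit if $P$ is singular. Consequently
$$\sum_{|J|=l}\det\frac{\partial G_J}{\partial w_J}\ge2^{-l}\quad\text{almost everywhere near }\bar z,\tag{15}$$
and all terms are nonnegative.

Let $\varepsilon$ be small, let $z_0,p_0,\delta,r$ be as in (ii), and set
$$Y=\{w\in B(z_0+p_0,3r):\ |G(w)-p_0|\le2\delta\}.$$
Fix $J$ and the $k-1$ coordinates outside $J$. The map $w_J\mapsto G_J(w)$ is monotone and Lipschitz, so its fibers are convex. By the area formula, almost every fiber is locally finite, hence has at most one point (compare [1]). Therefore the integral of $\det(\partial G_J/\partial w_J)$ over the corresponding slice of $Y$ is at most the volume of an $l$-dimensional ball of radius $2\delta$. Integrating in the remaining coordinates and using (15), we get
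$$\operatorname{vol}Y\le C_m\delta^lr^{k-1}.$$

Consider the points $w=z+p$ with $p\in F(z)$, $|z-z_0|\le r$ and $|p-p_0|\le\delta$. For each of them $B(w,\delta)\subset Y$. So a maximal $\delta$-separated family of such points has at most $C'_m(r/\delta)^{k-1}$ members. Since $R$ is 1-Lipschitz, the balls of radius $\delta$ centered at their images under $R$ give (ii), and also the last assertion of the theorem.

Assume (ii). Choose $0<\theta<1/2$ and $0<\alpha<k$ such that $C\theta^{1-k}(2\theta)^\alpha<1$. Let $\operatorname{Lip}h\le\theta\tau$ and $Z=Z(h,\varepsilon)$. For $z_0\in Z$ and $r\le\varepsilon$,
$$Z\cap B(z_0,r)\subset S\big(B(-h(z_0),\theta\tau r)\big)\cap B(z_0,r).$$
So this set is covered by $C\theta^{1-k}$ balls of radius $2\theta r$ with centers in $Z$. By iteration, the $\alpha$-dimensional Hausdorff measure of $Z$ is zero. This proves (iii).

Finally, (iii) gives $\operatorname{dist}_k>0$, and (i) follows by Lemma 5.4. ∎

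**Proof of Theorem 4.2.** Write $e=e_1$, so that $\nabla e=G$.

*Lower bound.* Let $Z(h,\varepsilon)$ be $k$-dimensional, and take $z_0,p_0,E,A$ from Lemma 5.3, with $(z_t(0),p_t(0))=(z_0,p_0)$. Let $P$ be the symmetric operator on $E$ defined by $\langle P\xi,\xi\rangle=\langle A\xi,\xi\rangle$. Denote its eigenvalues by $0\le\gamma_1\le\dots\le\gamma_k$.

Fix $\xi\in E$ and an integer $N$. The subgradient inequality and (13) give
$$\begin{aligned}\varphi(z_t(\xi))-\varphi(z_0)-\langle p_0,z_t(\xi)-z_0\rangle&\le\sum_{i=1}^N\Big\langle p_t\big(\tfrac iN\xi\big)-p_0,\ z_t\big(\tfrac iN\xi\big)-z_t\big(\tfrac{i-1}N\xi\big)\Big\rangle\\&=\frac{N+1}{2N}\,t^2\langle P\xi,\xi\rangle+o(t^2).\end{aligned}$$
Put $w_0=z_0+p_0$, so that $e(w_0)=\varphi(z_0)+\frac12|p_0|^2$. Use $z_t(\xi)$ as a competitor in the definition of $e(w_0+t\omega)$. Letting $t\downarrow0$ and then $N\to\infty$, we obtain
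$$\limsup_{t\downarrow0}\frac{e(w_0+t\omega)-e(w_0)-t\langle p_0,\omega\rangle}{t^2}\le\tfrac12\langle P\xi,\xi\rangle+\tfrac12|\omega-\xi|^2.$$
The minimum of the right-hand side over $\xi\in E$ is $\frac12\langle H\omega,\omega\rangle$, where $H=P(I+P)^{-1}$ on $E$ and $H=I$ on $E^\perp$. The quotients on the left are equi-Lipschitz in $\omega$ on the unit ball, so the bound is uniform there.

Lemma 5.1 now applies. By (5), for each $\eta>0$ every neighborhood of $(z_0,p_0)$ in the graph contains a set of positive measure on which
$$s_i\le\gamma_i+\eta,\qquad i=1,\dots,k.\tag{16}$$

By the Courant–Fischer formula, $\gamma_i$ does not exceed the $i$-th smallest singular value of $A:E\to R^n$. By Lemma 5.2, $A$ is the restriction of a matrix $\bar A$ with $\Phi(\bar A)\le\|h\|_\Phi$. Let $\Pi$ be the orthogonal projection onto $E$. Unitarily invariant norms are monotone in the singular values, hence
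$$\Phi(\gamma_1,\dots,\gamma_k)\le\Phi(\bar A\Pi)\le\Phi(\bar A)\le\|h\|_\Phi.$$
Since $|z_0-\bar z|\le\varepsilon$ and $|p_0|\le\varepsilon$, this and (16) prove the inequality $\ge$ in (8).

*Upper bound.* Let $s$ exceed the right-hand side of (8), and let $\varepsilon>0$. Apply Lemma 5.4 to the set of $w\in B(\bar z,\varepsilon)$ at which $\nabla G$ is symmetric and $\Phi(s_1,\dots,s_k)<s$. Take for $E$ the span of the first $k$ eigenvectors of $H$. Define $A=H(I-H)^{-1}$ on $E$ and $A=0$ on $E^\perp$. By (5), $\Phi(A)<s$.

Let $w,w'\in\Gamma$ correspond to $(z,p)$ and $(z',p')$, and write $\Delta$ for differences. The constants in the terms $O(\cdot)$ below do not depend on $\eta,w,w'$. By (14), $|\Delta z|$ is comparable to $|\Delta w|$ and
$$\Delta p=A\Delta z+O(\eta|\Delta z|).\tag{17}$$
We have $\varphi(z)=e(w)-\frac12|p|^2$. Integrating (14) along the segment from $w$ to $w'$, we get
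$$\begin{aligned}\varphi(z')-\varphi(z)-\langle p,\Delta z\rangle&=e(w')-e(w)-\langle p,\Delta w\rangle-\tfrac12|\Delta p|^2\\&=\tfrac12\langle(H-H^2)\Delta w,\Delta w\rangle+O(\eta|\Delta w|^2)\\&=\tfrac12\langle A\Delta z,\Delta z\rangle+O(\eta|\Delta z|^2).\end{aligned}\tag{18}$$

We use the Whitney–Glaeser theorem, see [2]. It says that values $v(z)$ and vectors $V(z)$ given on a set, with $|\Delta V|\le\kappa|\Delta z|$ and $|\Delta v-\langle V(z),\Delta z\rangle|\le\kappa|\Delta z|^2$, are the values and gradients of a function on $R^n$ whose gradient has Lipschitz constant $O(\kappa)$.

By (17) and (18), it applies on $R(\Gamma)$ to $v=\varphi(z)-\frac12\langle Az,z\rangle$ and $V=p-Az$, with $\kappa=O(\eta)$. Call the extension $\chi$, and let $h(z)=-Az-\nabla\chi(z)$. Then $h$ is a gradient, $R(\Gamma)\subset Z(h,\varepsilon)$, and $\|h\|_\Phi<s$ for small $\eta$. This proves (8), also for gradient perturbations. Formula (9) is the case of the spectral norm. ∎

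**Lemma 5.5.** *Let $e$ be convex with Lipschitz gradient. Suppose that $\lambda_k(\nabla^2e)\ge\mu>0$ almost everywhere in a neighborhood of a closed $k$-dimensional ball of radius $r$, on which the oscillation of $e$ is at most $\eta$. Then $\mu r^2\le2\eta$.*

**Proof of Lemma 5.5.** Otherwise choose $\mu'<\mu$ with $\mu'r^2>2\eta$. Let the ball have center $0$ and lie in the subspace $E$. The maximum of $e(w)-\mu'|w|^2/2$ over the ball is attained at a relative interior point $w_0$.

Let $L=\operatorname{Lip}\nabla e$ and $0<\theta<1$. Write a small vector as $\xi+\nu$, with $\xi\in E$ and $\nu\perp E$. By convexity,
$$\begin{aligned}e(w_0+\xi+\nu)&\le(1-\theta)\,e\Big(w_0+\frac\xi{1-\theta}\Big)+\theta\,e\Big(w_0+\frac\nu\theta\Big)\\&\le e(w_0)+\langle\nabla e(w_0),\xi+\nu\rangle+\frac{\mu'|\xi|^2}{2(1-\theta)}+\frac{L|\nu|^2}{2\theta}.\end{aligned}$$
For small $\theta$, Lemma 5.1 gives $\lambda_k(\nabla^2e)<\mu$ on a set of positive measure near $w_0$, a contradiction. ∎

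**Proof of Corollary 4.3.** (a) The set (6) for $\varphi+\psi$ and $h$ is contained in the set (6) for $\varphi$ and $h+\nabla\psi$, with $\varepsilon$ multiplied by $1+\operatorname{Lip}\nabla\psi$. Now apply (9) to both functions.

(b) Fix $c'$ with $\operatorname{cond}_{d+1}<c'<c$. By (5), for large $\tau$ we have $\lambda_{d+1}(\nabla^2e_\tau)\ge1/c'$ almost everywhere near $\bar z$. Let $x\in S(a)$ and $t=\operatorname{dist}(x,S(0))>0$. Then $\varphi(x)\le\min\varphi+|a|t$.

As $x\to\bar z$, its projection onto $S(0)$ stays at a fixed positive distance from the relative boundary. So the convex hull of $x$ and $S(0)$ contains, near $\bar z$, a $(d+1)$-dimensional ball of radius $(\frac12-o(1))t$. On this ball
$$\min\varphi\le e_\tau\le\varphi\le\min\varphi+|a|t.$$
Lemma 5.5 gives $t\le(8+o(1))c'|a|$. ∎

**Proof of Theorem 4.4.** The upper bound in (10) is in Lemma 5.4, and the lower bound is the case $j=k$ of (11).

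To prove (11), fix $0<\tau<1/\operatorname{cond}_k$ and a small $\varepsilon$. Let $Z(h,\varepsilon)$ be $j$-dimensional, and put $r=(\operatorname{Lip}h)/\tau$. We must show that $r\ge(j-k+1)/(j+k-1)$, so we may assume $r<1$.

Take $z_0,p_0,E,A$ from Lemma 5.3, with $\dim E=j$. The subspace $E'=(I+A/\tau)E$ has dimension $j$. By (13), $N_\tau$ is differentiable along $E'$ at $w_0=z_0+p_0/\tau$. Its derivative $A'$ maps $\omega=\xi+A\xi/\tau$ to $\xi-A\xi/\tau$. Hence
$$\frac{\langle A'\omega,\omega\rangle}{|\omega|^2}\ge\frac{|\xi|^2-|A\xi|^2/\tau^2}{(|\xi|+|A\xi|/\tau)^2}\ge\frac{1-r}{1+r}.$$

Almost everywhere near $w_0$ we have $s_k>\tau$. There the restriction of the form (2) to $E'$ has at most $k-1$ positive eigenvalues, and each is at most 1. So its trace is at most $k-1$. This is a closed convex condition on $\nabla N_\tau$, and by Lemma 5.2 it holds for $A'$. Thus
$$j\,\frac{1-r}{1+r}\le k-1,$$
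which is the required inequality. ∎

The next lemma is a standard step of convex integration, see [16]. We include the version needed for Hessians.

**Lemma 5.6.** *Let $O\subset R^d$ be bounded and open, let $\nu\in R^d\setminus\{0\}$, and let $\alpha,\beta,\gamma>0$. There are a function $\psi\in C^{1,1}(R^d)$, vanishing with its gradient outside $O$, and disjoint open sets $O^+,O^-$ filling $O$ up to a null set, such that*
$$\|\nabla^2\psi-\alpha\nu\nu^T\|\le\gamma\ \text{ on }O^+,\qquad\|\nabla^2\psi+\beta\nu\nu^T\|\le\gamma\ \text{ on }O^-.$$

**Proof of Lemma 5.6.** Let $\Sigma$ be the segment $[-\beta,\alpha]\,\nu\nu^T$, and let $0<\gamma_0<\gamma_1<\dots<\gamma$. Starting from $\psi_0=0$ and $K_0=\emptyset$, we construct $\psi_i\in C_c^\infty(O)$ and increasing finite unions $K_i\subset O$ of disjoint closed cubes such that:

* $\operatorname{dist}(\nabla^2\psi_i,\Sigma)<\gamma_i$ everywhere;
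* on each cube of $K_i$, $\nabla^2\psi_i$ is within $\gamma_i$ of one endpoint of $\Sigma$;
* $\psi_{i+1}=\psi_i$ on $K_i$, and $\operatorname{vol}(O\setminus K_{i+1})\le\frac12\operatorname{vol}(O\setminus K_i)$.

Fill most of $O\setminus K_i$ with finitely many disjoint small cubes, on each of which $\nabla^2\psi_i$ is within $\gamma_i$ of a fixed matrix $t_0\nu\nu^T\in\Sigma$. On each cube add to $\psi_i$ the function
$$\chi(x)\,N^{-2}\,\vartheta(N\langle\nu,x\rangle).$$
Here $\chi$ is a cutoff with values in $[0,1]$, equal to 1 on most of the cube. The function $\vartheta$ is smooth and periodic, and $t_0+\vartheta''$ lies in $[-\beta,\alpha]$ and equals an endpoint on intervals filling most of the period.

The added Hessian is $\chi\vartheta''\nu\nu^T+O(1/N)$. For large $N$ this defines $\psi_{i+1}$. We obtain $K_{i+1}$ by adding cubes on which $\chi=1$ and $t_0+\vartheta''$ is an endpoint.

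The Hessians are uniformly bounded, so a subsequence of $\psi_i$ converges in $C^1$. Its limit is $\psi$, and the interiors of the cubes form $O^\pm$. ∎

**Proof of Proposition 4.5.** Let $k=2j$, and let $\gamma>0$ be small. For $x,v\in R^j$ and $t\in R$, put $y=(x,t)$ and
$$L_0(y,v)=\frac{1+2\gamma}2(|x|^2-|v|^2)+\frac{j+1}2t^2.$$
We modify $L_0$ in $O=\{|(y,v)|<1,\ t\ne0\}$.

Write the diagonal entries of the Hessian as $2\gamma+a_i$ for $x_i$, and as $-2\gamma-b_l$ for $v_l$. Call $a_i$ and $b_l$ the masses of these coordinates. Initially all masses are 1.

Apply Lemma 5.6 with $\nu$ the sum of the unit vectors of $x_i$ and $v_l$, with $\alpha=b_l$ and $\beta=a_i$, and with error $\gamma/k$. Up to this error, $(a_i,b_l)$ becomes $(a_i+b_l,0)$ on $O^+$ and $(0,a_i+b_l)$ on $O^-$. The $y$-block and the $v$-block of the Hessian remain diagonal.

Begin with $x_1$ and $v_1$. On each of the resulting open sets, repeat the operation with the coordinate that carries the accumulated mass and an unused coordinate of the other group. Stop when that group has no unused coordinate. This takes fewer than $k$ steps, and the final mass is at least $j+1$.

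We obtain a function $L\in C^{1,1}$ that is convex in $y$ and strongly concave in $v$. It agrees with $L_0$ to first order on $\{t=0\}$. Almost everywhere in $O$, the Hessian $\nabla^2L$ is within $\gamma$ of a matrix with two diagonal blocks, for $(x,v)$ and for $t$, each of norm at least $j+1$. So $\nabla^2L$, which has order $k+1$, has two singular values at least $j+1-\gamma$.

Let $\Lambda$ be large and $\mathbf 1=(1,\dots,1)$. Consider the program of minimizing
$$f(y,r)=\max_v\{L(y,v)-\Lambda\langle v+\mathbf 1,r\rangle\}\quad\text{subject to }\Lambda r\le0,\ r\in R^j.$$
The function $f$ is convex. The maximizer $v$ is determined by $\nabla_vL(y,v)=\Lambda r$ and is Lipschitz in $(y,r)$, so $\nabla f$ is Lipschitz. Near the solution $\bar z=(0,0,\mathbf 1)$, the graph of (1) has the bi-Lipschitz parametrization by $(y,v,u)$ given by
$$z=(y,\ \Lambda^{-1}\nabla_vL,\ u),\qquad p=(\nabla_yL,\ \Lambda(u-\mathbf 1-v),\ -\nabla_vL).$$

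The points with $t=0$ and $u=\mathbf 1+v$ form a $k$-dimensional plane in the variable $z$. On it $p=(1+2\gamma)(x,0,0,u-\mathbf 1)$. Hence $\operatorname{dist}_k\le1+2\gamma$.

Now consider a point with $(y,v)\in O$ at which $\nabla L$ is differentiable. Suppose that $|\pi|\le s|\zeta|$ on a $k$-dimensional subspace of the tangent space, with $s<\Lambda/2$. Denote the corresponding increments of the parameters by $\dot y,\dot v,\dot u$. Both $|\dot u-\dot v|$ and the norm of the $r$-component of $\zeta$ are at most $s|\zeta|/\Lambda$. Thus
$$|(\dot y,\dot v)|\ge(1-2s/\Lambda)|\zeta|,\qquad|\nabla^2L\,(\dot y,\dot v)|\le s|\zeta|.$$
The vectors $(\dot y,\dot v)$ fill a hyperplane of $R^{k+1}$, so
$$j+1-\gamma\le\frac s{1-2s/\Lambda}.$$
It follows that $\operatorname{cond}_k\le(1+o(1))/(j+1)$ as $\gamma\to0$ and $\Lambda\to\infty$. Since $1/(j+1)<2/k$, the stated inequality follows. Positivity of $\operatorname{cond}_k$ follows from (10). ∎

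Theorem 4.6 rests on the following procedure, which reduces the optimality gap by a fixed factor. It combines aggregation of subgradients as in [22] with dilation of space as in [21] and [4]. The new point is that the number of dilations is bounded in terms of $k$ instead of $n$.

**Lemma 5.7.** *Let $\psi:R^n\to R$ be convex, with*
$$0\le\psi(0)\le\tfrac1{20},\qquad\min\psi\ge-1,\qquad\psi\le1\ \text{ on }B(0,2).$$
*Suppose that $K=\{\psi\le4\}$ has diameter at most $\Delta$ and contains no $k$-dimensional ball of radius 27. Suppose that an oracle returns, for each $w$, an affine function $\ell_w\le\psi$ with $\ell_w(w)\ge\psi(w)-\frac1{20}$. Then $O(k^3\log(2k)\log^2\Delta)$ calls suffice to find $w$ with $\psi(w)\le\min\psi+\frac45$.*

**Proof of Lemma 5.7.** If some call gives $\ell_w(w)\le-\frac14$, we stop and return $w$, since then $\psi(w)\le-\frac15$. Assume that this never happens. Put
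$$\theta=\frac1{54k},\qquad T=\frac8\theta,\qquad\sigma=\frac1{8T},\qquad B=B(0,1).$$
The procedure consists of rounds. Each round starts from a point $c$ and a positive semidefinite matrix $X$ such that
$$\psi\le2\quad\text{on }c+X^{1/2}B+B.\tag{19}$$
Initially $c=0$ and $X=0$. Write $M=I+X$ and $\|g\|=\langle Mg,g\rangle^{1/2}$. By comparison of support functions, the set in (19) contains $c+M^{1/2}B$.

*Step 1: one round.* Call an affine minorant $\ell$ of $\psi$ admissible if $\ell(c)\ge-\frac12$. By (19), an admissible minorant has $\|\nabla\ell\|\le3$. Start with $\ell=\ell_c$, and write $g=\nabla\ell$.

If $\|g\|\le1/(4\Delta)$, then $\min\psi\ge-\frac34$, because $c$ and the minimizers lie in $K$. In this case we stop and return $0$. Otherwise put
$$u=-Mg/\|g\|,\qquad y=c+Tu.$$
Note that $\langle M^{-1}u,u\rangle=1$. If $\ell_y(y)\le3$, then $y\in K$ and the round ends.

Suppose that $\ell_y(y)>3$. Since $\ell_y(c)\le2$, the slope of $\ell_y$ in the direction $u$ exceeds $\sigma$. We construct an admissible minorant $\ell'$ with slope at least $\sigma$ in this direction. If $\ell_c$ has this property, take $\ell'=\ell_c$.

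If not, bisection finds with $O(\log T)$ calls two numbers $0\le t_1<t_2\le T$, with $t_2-t_1\le\frac1{24}$, such that $\ell_{c+t_1u}$ has slope less than $\sigma$ and $\ell_{c+t_2u}$ has slope at least $\sigma$. The first of these functions is at most 2 at $c-u$ and exceeds $-\frac14$ at $c+t_1u$. So its slope is at least $-3$. Therefore both functions are at least $-\frac38$ at $c+t_2u$. Let $\ell'$ be their convex combination with slope $\sigma$. Then $\ell'(c)\ge-\frac38-\sigma T=-\frac12$, as required.

The gradient $g'$ of $\ell'$ satisfies $\langle Mg',g\rangle\le-\sigma\|g\|$. So the angle between $g$ and $g'$ in the inner product of $M$ is obtuse. The least squared norm on the segment $[g,g']$ is then
$$\frac{\|g\|^2\|g'\|^2-\langle Mg',g\rangle^2}{\|g-g'\|^2}\le\|g\|^2\Big(1-\frac{\sigma^2}9\Big).$$
Replace $\ell$ by the corresponding convex combination of $\ell$ and $\ell'$, which is admissible, and repeat. The round ends, or the procedure stops, after $O(\sigma^{-2}\log\Delta)$ repetitions. Thus a round uses $O(k^2\log(2k)\log\Delta)$ calls.

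*Step 2: the update.* When a round ends, put
$$c'=(1-\theta)c+\frac\theta8(c+y),\qquad X'=(1-\theta)^2X+uu^T.$$
Since $u=\theta(y-c)/8$,
$$c'+X'^{1/2}B+B\subset(1-\theta)\big(c+X^{1/2}B+B\big)+\theta\big(\tfrac14[c,y]+B\big).$$
We have $\psi\le4$ on $[c,y]$ and $\psi\le1$ on $\frac43B$. By convexity, $\psi\le1+\frac34$ on $\frac14[c,y]+B$. Hence (19) holds for $c'$ and $X'$.

*Step 3: the number of rounds.* We first use an argument of Perel'man [18]. Take a $(k-1)$-simplex of maximal volume in $K$. A point of $K$ at distance $t>0$ from its affine hull forms with it a $k$-simplex. No facet of this simplex is larger than the original one, so its inradius is at least $t/(k+1)$. Hence $K$ lies within $27(k+1)\le54k$ of an affine subspace of dimension $k-1$. Let $\Pi$ be the orthogonal projection onto the directions normal to that subspace.

In every update $c,y\in K$. Therefore $|\Pi u|\le108k/T=\frac14$ and $|u|\le\Delta/T$. Summing geometric series, we find that at all times
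$$\operatorname{tr}(\Pi X)\le\frac1{16\theta},\qquad X\preceq\Delta^2I.$$
By Hadamard's inequality, in an orthonormal basis adapted to $\Pi$,
$$\log\det(I+X)\le(k-1)\log(1+\Delta^2)+\frac1{16\theta}=O(k\log\Delta).\tag{20}$$

Put $\beta=(1-\theta)^2$. The matrix $X(I+X)^{-1}$ is bounded above by both $I$ and $X$. Hence
$$\log\frac{\det(I+X)}{\det(I+\beta X)}\le\frac{1-\beta}\beta\operatorname{tr}\big(X(I+X)^{-1}\big)\le3\theta\Big(k-1+\frac1{16\theta}\Big)\le\frac14.$$
On the other hand $\langle(I+\beta X)^{-1}u,u\rangle\ge\langle M^{-1}u,u\rangle=1$, so
$$\det(I+X')\ge2\det(I+\beta X).$$
Each update thus increases $\log\det(I+X)$ by at least $\log2-\frac14>0$. By (20) there are $O(k\log\Delta)$ rounds. ∎

**Proof of Theorem 4.6.** Put $\nu=\varepsilon/D^2\le\mu$ and
$$\Psi(w)=e_\mu(w)+\frac\nu2|w-x^0|^2.$$
This function is $\nu$-strongly convex and has $2\mu$-Lipschitz gradient. By (5) and (12), $\lambda_k(\nabla^2\Psi)\ge\mu/2$ almost everywhere. Moreover
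$$\min\Psi\le\min\varphi+\varepsilon/2,\qquad\Psi(x^0)\le\min\Psi+\mu D^2.$$
One proximal step gives the tangent affine function of $\Psi$ at any point.

Suppose that $\Psi(w_1)\le\min\Psi+\eta$, with $\varepsilon/4<\eta\le\mu D^2$. Let $\ell$ be an affine minorant of $\Psi$ with $\ell(w_1)\ge\Psi(w_1)-\eta/20$. Define
$$\rho=\tfrac16\sqrt{\eta/\mu},\qquad\psi(\omega)=\frac{\Psi(w_1+\rho\omega)-\ell(w_1)}\eta.$$
We check the assumptions of Lemma 5.7.

Clearly $0\le\psi(0)\le\frac1{20}$ and $\min\psi\ge-1$. Since $|\nabla\Psi(w_1)|\le2\sqrt{\mu\eta}$, on $B(0,2)$ we have
$$\psi\le\tfrac1{20}+\tfrac23+\tfrac19<1.$$
Where $\psi\le4$ we have $\Psi\le\min\Psi+5\eta$. By Lemma 5.5, a $k$-dimensional ball in $\{\psi\le4\}$ has radius at most $6\sqrt{20}<27$. By strong convexity, this set has diameter at most $\Delta=38\sqrt{\mu D^2/\varepsilon}$.

Lemma 5.7 therefore replaces $\eta$ by $4\eta/5$. Starting from $\eta=\mu D^2$, after $O(\log\Delta)$ applications we reach a point $w$ with
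$$e_\mu(w)\le\Psi(w)\le\min\varphi+\tfrac34\varepsilon.$$
The proximal point $x$ of $w$ satisfies $\varphi(x)\le e_\mu(w)$. This proves the first bound.

Now let $\nabla\varphi$ be $L$-Lipschitz. By (12), $L\ge\mu$. For any $x$, with $p=\nabla\varphi(x)$, the function
$$\ell(w')=\varphi(x)+\langle p,w'-x\rangle-\frac{|p|^2}{2\mu}$$
is an affine minorant of $e_\mu$. At a given point $w$,
$$e_\mu(w)-\ell(w)\le\varphi(x)+\frac\mu2|x-w|^2-\ell(w)=\frac{|p+\mu(x-w)|^2}{2\mu}.\tag{21}$$
It suffices to make the right-hand side at most $\varepsilon/80$. After adding the tangent of $\frac\nu2|\cdot-x^0|^2$ at $w$, this provides the oracle of Lemma 5.7. At the last point $w$ it also gives $\varphi(x)\le e_\mu(w)+\varepsilon/80$.

The vector $p+\mu(x-w)$ is the gradient of $\varphi+\frac\mu2|\cdot-w|^2$, which is $\mu$-strongly convex with $(L+\mu)$-Lipschitz gradient. Start Nesterov's method [17, Section 2.2] for this function at $w$. After $i$ steps the error in value is at most
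$$(L+\mu)\,d^2\exp\big(-i\sqrt{\mu/(L+\mu)}\big),$$
where $d$ is the distance from $w$ to its proximal point. The squared gradient is at most $2(L+\mu)$ times this error.

It remains to bound $d$, which is at most the distance from $w$ to the minimizers of $\varphi$. The minimizer of $\Psi$ lies in $B(x^0,D)$. Every queried point is within $O(k\Delta\rho)$ of it, and $\rho\le D$. Hence $d=O(k\Delta D)$. Since $L/\mu\le LD^2/\varepsilon$, the accuracy required in (21) is reached in
$$O\Big(\sqrt{L/\mu}\ \log\frac{2kLD^2}\varepsilon\Big)$$
steps. Multiplying by the number of oracle calls gives the second bound. ∎
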